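\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\ep}{\varepsilon}
\newcommand{\G}{\mathcal G}
\newcommand{\Ed}{\mathcal E}
\newcommand{\VF}{\mathcal V_F}
\newcommand{\VL}{\mathcal V_L}
\newcommand{\Ex}{\mathbb E}
\newcommand{\kc}{\kappa_{\rm c}}
\newcommand{\ks}{\kappa_{\rm s}}

\title{Limits of Containment Control with Time-Varying Influence\\ at Fractional Orders Above One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stationary leaders can draw the followers in a social network into their convex hull even when the strength of each influence changes with time. This paper determines how much change can be tolerated when the followers have Caputo dynamics of order $\alpha=1+\ep$ and start at rest. The directed graph is fixed, each of its $m$ followers has a path to a leader, and the edge weights vary arbitrarily between positive bounds of ratio $\kappa$. For $\alpha\le1$ every ratio is tolerated. For each $\alpha\in(1,2)$ and each graph, some finite ratio produces unbounded states. As $\ep\downarrow0$ with the network size fixed, the critical ratio for containment on the worst graph has exact order $(\ep^{-1}\log(1/\ep))^{1/m}$. For $m\ge2$, the critical ratio for stability (bounded states, and convergence when the leaders agree) on the worst graph is $\ep^{-1/\lfloor m/2\rfloor}$ up to logarithmic factors. On a given graph the latter ratio is $O(\ep^{-1}\log(1/\ep))$ if there is a directed cycle, and $2^{(1+o(1))/\ep}$ otherwise. The examples use periodic weights, not a particular feedback law.
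\end{abstract}

\section{Introduction}

The attention that people pay to one another is seldom constant, and their reactions depend on past experience as well as on present advice. Kan, Klotz, Pasiliao and Dixon \cite{Kan} combined these two features in a model of containment control. Followers with dynamics of fractional order $\alpha\in(0,1]$ are to be steered into the convex hull of stationary leaders, with influence weights that depend on the current states. Their analysis writes the closed loop as a linear network with time-varying nonnegative weights, the setting of Moreau's theorem \cite{Moreau}. They point out that eigenvalue tests do not apply to such a network, and they leave the orders $\alpha\in(1,2]$ for future work.

For constant weights, the order can be raised above one. In \cite{CLRC}, consensus on a directed graph with $n$ nodes and a spanning tree is obtained for all $\alpha<1+2/n$, whatever the weights are. Necessary and sufficient conditions for general linear agents on a fixed graph are derived in \cite{LLK}, and sufficient conditions for switching graphs in \cite{CR}. Time-varying coefficients are treated as small perturbations of a constant matrix in \cite{CDT} for $\alpha<1$ and in \cite{GD} for $\alpha<2$, and a Hill-type analysis of periodic solutions is developed in \cite{Hill}. However, these results do not determine how much variation of the weights a network of order $\alpha>1$ can withstand.

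This work answers that question for orders close to one. The graph $\G$ is fixed, each of its $m$ followers has a path to a leader, the followers start at rest, and the weights vary arbitrarily between positive bounds of ratio $\kappa$. Let $\kc(\G,\alpha)$ be the critical ratio for containment. Let $\ks(\G,\alpha)$ be the critical ratio for stability, which means bounded states together with convergence when the leaders agree. Both ratios are infinite for $\alpha\le1$, and both are shown to be finite for every graph and every $\alpha\in(1,2)$. Write
\[
\ep=\alpha-1,\qquad \Lambda=\log(1/\ep),\qquad \ell=\lfloor m/2\rfloor .
\]
The following estimates hold for small $\ep>0$, with constants that depend only on the number of individuals.
\begin{enumerate}
\item Every graph has $\kc\ge c(\Lambda/\ep)^{1/m}$, and some graph with $m$ followers has $\kc\le C(\Lambda/\ep)^{1/m}$ (Theorems \ref{exit} and \ref{contain}).
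\item If $m\ge2$, every graph has $\ks\ge c(\ep\Lambda)^{-1/\ell}$, and some graph with $m$ followers has $\ks\le C(\Lambda/\ep)^{1/\ell}$ (Theorems \ref{cyc} and \ref{stable}).
\item A graph with a directed cycle has $\ks\le C\Lambda/\ep$, whereas an acyclic graph has $\ks=2^{(1+o(1))/\ep}$ (Theorems \ref{cyc}, \ref{pulse} and \ref{acyc}).
\end{enumerate}
In contrast to the margin $2/n$ for constant weights, the order can therefore be raised only by about $\kappa^{-m}\log\kappa$ before containment is lost in the worst case, and by $\kappa^{-\lfloor m/2\rfloor+o(1)}$ before the states diverge. The third estimate also goes well beyond the circle criterion \cite{Zames}, whose condition for a single follower reads $\kappa<\cot^2(\pi\ep/4)$.

The guarantees apply to any state-dependent law along whose solutions the graph and the weight bounds are maintained. The examples limit every argument that uses only this information. They do not show that the particular potential function of \cite{Kan} fails, and no result of \cite{Kan} is used below.

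Several ingredients are classical. Destabilization by a periodic two-valued coefficient is parametric resonance (see \cite{Haraux} for second-order equations), and the constant $2$ has the same origin as the limit on over-relaxation (cf.\ \cite{CM}). Estimates in terms of the distance to a root are standard for first-order consensus (cf.\ \cite{AB}), and so is the passage from averaging to a time-reversed Markov chain and a martingale (cf.\ \cite{Sonin}). That chain can survive for a time of order $\kappa^m$, so a direct perturbation argument gives only the exponent $1/m$ for stability. To reach $1/\lfloor m/2\rfloor$, followers near the leaders are handled through occupation times, and the remaining followers through two independent copies of the chain.

\section{Preliminaries}

For $\alpha\in(0,2)$ and a locally bounded measurable input $u$, the equation ${}_0D_t^\alpha q=u$ is understood as
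\begin{equation}\label{volt}
q(t)=q(0)+\int_0^t\varphi(t-s)u(s)\,ds,\qquad \varphi(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)}.
\end{equation}
For $\alpha>1$ this is the Caputo equation with $\dot q(0)=0$. The Mittag-Leffler functions are $E_{\alpha,b}(z)=\sum_{k\ge0}z^k/\Gamma(k\alpha+b)$ and $E_\alpha=E_{\alpha,1}$. The solution of ${}_0D_t^\alpha x+x=u$ is $E_\alpha(-t^\alpha)x(0)$ plus the convolution of $u$ with $t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha)$. For $\alpha\le1$ both functions are nonnegative and tend to zero \cite{GKMR}.

The maximum norm and its induced matrix norm are denoted by $\|\cdot\|$. Positive constants $c,C$ may change from line to line. They, the constants in $O(\cdot)$, and the meaning of ``small $\ep$'' depend only on the number of individuals.

For $0<\ep\le1/2$, define the kernels
\[
g(t)=\frac{t^{\ep-1}e^{-t}}{\Gamma(\ep)},\qquad
h(t)=\frac{\sin\pi\ep}{\pi}\int_0^1e^{-xt}\Big(\frac{x}{1-x}\Big)^{\ep}dx,\qquad \nu=-h'.
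\]
They convert an equation of order $1+\ep$ into a first-order equation with weak memory.

\begin{lem}\label{ker}
(a) $\int_0^\infty g=1$ and $\int_0^\infty tg(t)\,dt=\int_0^\infty\nu=\ep$. The Laplace transform of $h$ is $\hat h(s)=1-(s/(1+s))^\ep$, and
\[
h(t)\le\frac{C\ep}{1+t},\qquad \frac{c\ep}{(1+t)^{2+\ep}}\le\nu(t)\le\frac{C\ep}{(1+t)^2}.
\]
(b) For $\theta>0$, $\int_0^\infty g(s)\min\{s,\theta e^{s/2}\}\,ds\le C\ep\sqrt\theta$.

\noindent(c) Let ${}_0D_t^{1+\ep}q=u$, where $u$ grows at most exponentially. There is a locally Lipschitz function $y$, equal to $q(0)$ on $(-\infty,0]$, such that $\dot y=u+f$ for almost all $t>0$, where
\begin{equation}\label{qf}
q(t)=\int_0^\infty g(s)y(t-s)\,ds,\qquad f(t)=\int_0^\infty\nu(s)\big(y(t)-y(t-s)\big)\,ds.
\end{equation}
\end{lem}

\begin{proof}
The function $g$ is a gamma density. The beta integral gives $h(0)=\ep$ and, for $s>1$,
\[
\hat h(s)=\sum_{k\ge0}\frac{(-1)^k\Gamma(k+1+\ep)}{\Gamma(\ep)(k+1)!\,s^{k+1}}=1-(1+1/s)^{-\ep}.
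\]
This extends to $s>0$ by analyticity. The bounds in (a) follow from $x^\ep\le(x/(1-x))^\ep\le(1-x)^{-1/2}$. For (b), bound the minimum by $\sqrt{s\theta}\,e^{s/4}$ and use $1/\Gamma(\ep)\le C\ep$.

For (c), let $\dot y$ be the solution of the Volterra equation $\dot y=u+h*\dot y$. The transform of $g*(y-q(0))$ is $(1+s)^{-\ep}\hat u/(s(1-\hat h))=s^{-1-\ep}\hat u$, which is the transform of $q-q(0)$. Finally, $h*\dot y=f$ because $h(t)=\int_t^\infty\nu$.
\end{proof}

\section{Problem Formulation}

\subsection{Network Dynamics}

Consider a directed graph $\G$ without self-loops on $n$ individuals, who form a set $\VF$ of $m\ge1$ followers and a set $\VL$ of leaders. An edge $(i,j)$ means that $i$ is influenced by $j$. No edge starts at a leader. The states lie in a Euclidean space and satisfy
\begin{equation}\label{sys}
{}_0D_t^\alpha q_i=(A(t)q)_i:=\sum_j a_{ij}(t)(q_j-q_i),
\end{equation}
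where $a_{ij}=0$ unless $(i,j)$ is an edge. In particular, the leaders are stationary.

\medskip\noindent\textbf{Assumption 1:} Each follower has a directed path to a leader.

\medskip\noindent\textbf{Assumption 2:} The edge weights are measurable functions with values in $[a,\kappa a]$, for some $a>0$ common to all edges.
\medskip

Solutions exist, are unique, and grow at most exponentially. Rescaling time multiplies all weights by the same factor. Except in Section \ref{secpulse}, the weights are therefore taken in
\[
[\eta,\omega],\qquad \omega=1/(2n),\quad \eta=\omega/\kappa,
\]
so that $\sum_ja_{ij}\le1/2$. Let $d_i\le m$ be the distance from $i$ to $\VL$, and let $v_i=\eta^{d_i}$. Retaining only the first edge of a shortest path gives
\begin{equation}\label{bar}
(Av)_i\ge\eta\,\eta^{d_i-1}-\tfrac12\eta^{d_i}=\tfrac12\eta^{d_i},\qquad i\in\VF.
\end{equation}

\subsection{Objectives}

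\begin{defn}
The ratio $\kappa$ \emph{guarantees containment} if, for all weights satisfying Assumption 2 and all initial states, the distance from each follower to the convex hull of the leaders tends to zero. It \emph{guarantees stability} if all these solutions are bounded, and converge to the leaders' state whenever the leaders agree. The suprema of such ratios are $\kc(\G,\alpha)$ and $\ks(\G,\alpha)$, taken to be $1$ if there is no such ratio.
\end{defn}

Both properties persist when $\kappa$ decreases, and $\kc\le\ks$. The objective is to estimate these two thresholds. Every affine functional of the states satisfies \eqref{sys}, so only scalar states need to be considered. Since the convex hull is an intersection of half-spaces, containment amounts to the following statement: if all leaders are nonpositive, then $\limsup_{t\to\infty}q_i(t)\le0$ for all $i$. For $\alpha\le1$ this follows from a standard comparison argument.

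\begin{prop}
If $0<\alpha\le1$, then $\kc=\ks=\infty$.
\end{prop}

\begin{proof}
Let the leaders be nonpositive, and put $\bar q=2\|q(0)\|E_\alpha(-\eta^mt^\alpha/2)(\mathbf1-v)$. By \eqref{bar}, $x=\bar q-q$ satisfies ${}_0D_t^\alpha x+x\ge(I+A)x$ and $x(0)\ge0$. The matrix $I+A$ and the two Mittag-Leffler kernels are nonnegative, so Picard iteration gives $x\ge0$. Hence $q\le\bar q\to0$.
\end{proof}

\subsection{First-Order Form}

For $0<\ep\le1/2$, Lemma \ref{ker} turns \eqref{sys} into
\begin{equation}\label{ode}
\dot y=Aq+f=Ay+w,\qquad w=A(q-y)+f,
\end{equation}
with $q$ and $f$ as in \eqref{qf}. For leaders, $y_i=q_i$ and $w_i=0$. If $\|y\|\le M$ on $(-\infty,t]$, then $\|f\|\le2\ep M$, and successively
\begin{equation}\label{basic}
\|\dot y\|\le2M,\qquad\|q-y\|\le2\ep M,\qquad\|w\|\le4\ep M
\end{equation}
up to time $t$. Let $\Phi(t,s)$ be the transition matrix of $\dot x=Ax$, which is stochastic. Suppose that a path from $i$ to $j$ has $k\ge0$ edges, each of weight at least $b$ during $[t-1,t]$. The Peano--Baker series of the nonnegative matrix $A+I/2$ then gives
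\begin{equation}\label{path}
\Phi_{ij}(t,t-1)\ge e^{-1/2}b^k/k!.
\end{equation}

A \emph{complete trajectory} is a bounded solution of \eqref{ode} on all of $\mathbb R$, with constant leaders and weights in $[\eta,\omega]$.

\begin{lem}\label{lim}
If a solution $y$ is bounded and $t_k\to\infty$, a subsequence of $q(t_k)$ converges to the value $q(0)$ of a complete trajectory with the same leaders.
\end{lem}

\begin{proof}
By \eqref{basic}, a subsequence of the translates $y(t_k+\cdot)$ converges locally uniformly, and along a further subsequence the translated weights converge weak-$*$ in $L^\infty$. Since $g$ and $\nu$ are integrable, the translates of $q$ and $f$ converge locally uniformly. The integral form of \eqref{ode} passes to the limit.
\end{proof}

\section{Adverse Influence Design}

The term $f$ pushes an individual away from its own past, so a movement is followed by a small overshoot. Three periodic designs exploit this effect. In the first two, an edge is \emph{on} if its weight is $\omega$ and \emph{off} if its weight is $\eta$. Each phase lasts $S=C_1\Lambda$, where $C_1$ is a sufficiently large constant. One consequence of Lemma \ref{ker}(b) is used in both. If $\|y\|\le2$ up to time $t$, $\theta\ge\ep$, and $y_i$ varies by $O(\theta)$ on $[t-S/4,t]$, then $|y_i(t)-y_i(t-s)|\le C\min\{s,\theta e^{s/2}\}$ for all $s\ge0$, and hence
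\begin{equation}\label{quiet}
|q_i(t)-y_i(t)|\le C\ep\sqrt\theta.
\end{equation}

\subsection{Loss of Containment}

\begin{thm}\label{exit}
For each $m\ge1$ there is an acyclic graph with $m$ followers and two leaders such that $\kc\le C(\Lambda/\ep)^{1/m}$ for small $\ep$.
\end{thm}

\begin{proof}
The followers are $1,\dots,m$. One leader has index $0$ and state $1$, and the other has state $0$. Each follower $i$ has an edge to the second leader, which is always on, and the edge $(i,i-1)$. The latter edges are on during $[0,S)$ and off during $[S,2S)$, with period $2S$. The followers start at $0$. Set $\kappa^{-m}=\ep/(C_2\Lambda)$, where $C_2\ge1$ is chosen below.

Let $x(t)=\Phi(t,0)q(0)\in[0,1]^n$. The follower block of $\Phi(t,s)$ has norm at most $e^{-\omega(t-s)}$. Variation of constants and \eqref{basic} therefore give $\|y\|\le2$ and $\|y-x\|\le C\ep$ for all time. In particular, $y_m\ge-C\ep$.

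Measure time from the start of any period. By \eqref{path}, $y_m\ge c$ on $[1,S]$. In the off phase the vector with entries $\kappa^{-i}$ is a supersolution, so $x_i(t)\le\kappa^{-i}+e^{-\omega(t-S)}$. Thus $|y_m|\le C\ep$ and $q_{m-1}\le\kappa^{1-m}+C\ep$ on $[3S/2,2S]$. For $t\in[7S/4,2S]$, Lemma \ref{ker}(a) and \eqref{quiet} yield
\[
f_m(t)\le C\ep^2-c\int_{t-S}^{t-1}\nu(s)\,ds\le-\frac{c\ep}{S},\qquad |q_m(t)-y_m(t)|\le C\ep^{3/2}.
\]
On this interval, for $C_2$ large and $\ep$ small,
\[
\dot y_m=-\omega q_m+\eta(q_{m-1}-q_m)+f_m
\le-\omega y_m+\kappa^{-m}+C\ep^{3/2}+\frac{C\ep}{\kappa}-\frac{c\ep}S
\le-\omega y_m-\frac{c\ep}{2S}.
\]
Integration gives $y_m(2S)\le C\ep e^{-\omega S/4}-c\ep/S$. Hence $q_m\le-c\ep/\Lambda$ at the end of every period, while the leaders' convex hull is $[0,1]$.
\end{proof}

\subsection{Divergence Through a Cycle}

Overshoots can accumulate when followers influence each other. One follower $i_*$ stores the current level. Another follower $j_*$ is pulled toward a leader, returns to the stored level, and overshoots it. Then $i_*$ copies the higher level.

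\begin{defn}
A \emph{pump} consists of a set $H\subset\VF$, two nodes $i_*,j_*\in H$, and sets of edges $\Ed_0,\Ed_1,\Ed_2$ with the following properties.
\begin{enumerate}
\item No edge of $\Ed_0\cup\Ed_1$ starts at $i_*$. Every other follower starts exactly one edge of $\Ed_0$, and following these edges leads to $i_*$ or to a leader.
\item No edge of $\Ed_0\cup\Ed_2$ goes from $H$ to its complement.
\item $\Ed_0\cup\Ed_1$ contains a path from $j_*$ to a leader, and $\Ed_0\cup\Ed_2$ contains a path from $i_*$ to $j_*$.
\end{enumerate}
Its schedule has period $4S$. The edges in $\Ed_0$ are always on, those in $\Ed_1$ are on during $[0,S)$, and those in $\Ed_2$ are on during $[2S,3S)$. In all other cases an edge is off.
\end{defn}

In this subsection the leaders are at $0$, and vectors and matrices are restricted to the followers. Let $\rho\le1$ be the spectral radius of $P=\Phi(4S,0)$.

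\begin{lem}\label{pump}
For a pump with $\ep$ small and $\kappa\ge\ep^{-1/m}$,
\begin{equation}\label{loss}
1-\rho\le C(\Lambda/\kappa+\ep^2).
\end{equation}
There is a constant $c_0>0$ such that, if also $1-\rho\le c_0\ep$, the solution with $q(0)=\mathbf1$ is unbounded.
\end{lem}

\begin{proof}
\emph{Step 1: the first-order system.} Put $\gamma=\ep^{1/(2m)}$, so that $\eta S+\ep S=O(\gamma)$ and $\sqrt\gamma S\to0$. Let $e_*$ be the unit row vector at $i_*$. Let $\chi_i=1$ if the $\Ed_0$-path from $i$ ends at $i_*$, and $\chi_i=0$ otherwise. Thus $\chi=1$ on $H$.

Replacing the off weights by zero changes $\Phi$ by $O(\eta S)$ within one period. After this replacement, an interval of length at least $S/4$ with only $\Ed_0$ on has transition matrix $\chi e_*+O(\ep^2)$, because $C_1$ is large. Moreover, $i_*$ has no outgoing weight outside $[2S,3S)$, and no weight leaves $H$ during $[S,4S)$. The following statements therefore hold for $0\le s\le t\le4S$, with error $O(\eta S+\ep^2)$.
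\begin{itemize}
\item[(i)] If $s\ge S$, each row $i\in H$ of $\Phi(t,s)$ is a probability vector supported on $H$.
\item[(ii)] If $[s,t]\cap[S,2S]$ has length at least $S/4$, each row $i\in H$ of $\Phi(t,s)$ is $e_*$.
\item[(iii)] $P=\Phi(4S,3S)\Phi(3S,0)=\chi e_*$.
\end{itemize}
Since $\rho\ge P_{i_*i_*}$, (iii) proves \eqref{loss}.

Choose a probability vector $\pi$ with $\pi P=\rho\pi$. By (iii), $\pi=e_*+O(\gamma)$. Put $p(t)=\pi\Phi(4S,t)$. Then $p(t)=e_*+O(\gamma)$ for $t\le3S/2$, and $p(t)$ is within $O(\gamma)$ of a probability vector on $H$ for $t\ge S$. By \eqref{path}, $p_{j_*}(t)\ge c$ on $[2S,3S-1]$.

\emph{Step 2: the induction hypothesis.} Suppose that at the start of a period $\xi=\pi y$ is positive, $\|y\|\le(1+\sqrt\gamma)\xi$, and all earlier values satisfy $\|y\|\le(1+2\sqrt\gamma)\xi$. This holds for the first period. Normalize $\xi=1$, shift the period to $[0,4S]$, and put $M=1+2\sqrt\gamma$.

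As long as $\|y\|\le2$, \eqref{basic} gives $y(t)=\Phi(t,0)y(0)+O(\ep S)$. Hence this formula and $\|y\|\le M$ hold throughout the period. Since $y_{i_*}(0)=1+O(\gamma)$, (ii), (iii) and \eqref{path} imply
\[
y_i=1+O(\gamma)\ \text{ on }[5S/4,4S]\ (i\in H),\qquad y(4S)=\chi+O(\gamma),\qquad y_{j_*}\le M-c\ \text{ on }[1,S].
\]
Furthermore,
\begin{equation}\label{dual}
p(t)y(t)=\rho+\int_0^tp(s)w(s)\,ds=1+O(\gamma).
\end{equation}

\emph{Step 3: the gain in one period.} For every $s\ge0$,
\[
p(t)y(t-s)\le M-p_{j_*}(t)\big(M-y_{j_*}(t-s)\big).
\]
Together with \eqref{dual} and Lemma \ref{ker}(a), this gives
\[
\int_0^{4S}pf\,dt\ge-C\ep\sqrt\gamma S+c\int_{2S}^{3S-1}\!\!\int_1^S\nu(t-t')\,dt'\,dt\ge c\ep.
\]
It remains to estimate $pA(q-y)$. For $t\le3S/2$, $pA=O(\gamma)$, since row $i_*$ of $A$ is $O(\eta)$. For $t\ge3S/2$, the entries of $pA$ outside $H$ are $O(\gamma)$, while $|q_i-y_i|\le C\ep\sqrt\gamma$ on $H$ by \eqref{quiet}. With \eqref{basic}, the integral of this term is $O(\ep\sqrt\gamma S)=o(\ep)$.

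Thus $\pi y(4S)\ge\rho+2c_0\ep$ for a constant $c_0>0$. If $1-\rho\le c_0\ep$, then $\xi$ grows by a factor of at least $1+c_0\ep$. The induction hypothesis holds again because $\|y(4S)\|\le1+O(\gamma)$. By \eqref{basic}, $q$ is unbounded as well.
\end{proof}

\begin{thm}\label{cyc}
Let $\ep$ be small.

\noindent(a) If $\G$ has a directed cycle, then $\ks\le C\Lambda/\ep$.

\noindent(b) For each $m\ge2$, some graph with $m$ followers and one leader has $\ks\le C(\Lambda/\ep)^{1/\ell}$.

\noindent In both cases the stated ratio admits an unbounded solution.
\end{thm}

\begin{proof}
(a) Let $H$ be the node set of a simple cycle, let $j_*$ minimize $d_j$ on $H$, and let $(i_*,j_*)$ be the cycle edge entering $j_*$. Put $\Ed_2=\{(i_*,j_*)\}$. Let $\Ed_0$ consist of the other cycle edges and, for each follower outside $H$, one edge that decreases the distance to $\VL$. Let $\Ed_1$ consist of one such edge from $j_*$. This is a pump. For $\kappa=C\Lambda/\ep$ with $C$ large, \eqref{loss} gives $1-\rho\le c_0\ep$.

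(b) Take the followers $H=\{1,\dots,m\}$, the leader $0$, $i_*=m$, $j_*=\ell$, and the edges
\[
\Ed_0=\{(i,m):1\le i<m\},\quad\Ed_1=\{(i,i-1):1\le i\le\ell\},\quad\Ed_2=\{(i,i-1):\ell<i\le m\}.
\]
This is a pump. Write $b_i=a_{i,i-1}/\omega\in\{1,1/\kappa\}$ and $p(t)=\pi\Phi(8S,t)$, with $\pi$ as above. The sum of the entries of $p$ has derivative $\omega b_1p_1$, so
\[
\rho-\rho^2=\omega\int_0^{4S}b_1p_1\,dt.
\]
For $i<m$, $-\dot p_i\le\omega(b_{i+1}p_{i+1}-p_i)$. Since $0\le p_i\le1$,
\[
p_i(t)\le e^{-\omega S/m}+\sup_{[t,\,t+S/m]}b_{i+1}p_{i+1}.
\]
Iterating for $t\le4S$ yields $b_1(t)p_1(t)\le me^{-\omega S/m}+\sup\prod_{i=1}^mb_i(t_i)$, where all $t_i$ lie in $[t,t+(m-1)S/m]$. This interval is shorter than $S$, so one of $\Ed_1,\Ed_2$ is off throughout it. Each has at least $\ell$ edges, and the product is at most $\kappa^{-\ell}$.

For $\kappa\ge\ep^{-1/m}$, \eqref{loss} gives $\rho\ge1/2$, and hence $1-\rho\le C\Lambda(\kappa^{-\ell}+\ep^2)$. Lemma \ref{pump} applies when $\kappa^\ell$ is a sufficiently large multiple of $\Lambda/\ep$.
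\end{proof}

\subsection{Divergence on an Arbitrary Graph}\label{secpulse}

A short pulse that moves a follower to a leader has a displacement about $T^\ep$ times larger after time $T$. The error then changes sign and grows if $T^\ep>2$.

\begin{thm}\label{pulse}
For every graph and every $\alpha\in(1,2)$, some finite ratio admits an unbounded solution. Moreover, $\limsup_{\ep\downarrow0}\ks(\G,1+\ep)^\ep\le2$.
\end{thm}

\begin{proof}
In this proof $S>0$ is any number with $E_\alpha(-t^\alpha)>0$ on $[0,S]$. Put $B=\int_0^SE_\alpha(-t^\alpha)\,dt$ and $Q=B\varphi(T)$. Suppose that $T$, $r>1$ and $\delta\in(0,1/6)$ satisfy
\begin{equation}\label{par}
5\ep\le\delta(r-1),\qquad S\le\delta T,\qquad2S^2E_\alpha(S^\alpha)\varphi(T)\le T,\qquad(1-6\delta)Q\ge1+r.
\end{equation}
Set $\lambda=\ep\delta/(8T\varphi(T))$, and give every edge the weight $\lambda/(2n)$. Let follower $1$ have an edge to a leader, and add $1$ to this edge's weight on each interval $[jT,jT+S)$. The ratio is $1+2n/\lambda$. Start the followers at $1$ and the leaders at $0$. The input consists of the pulse term $-q_1$ in coordinate $1$ and a background term of norm at most $\lambda\|q\|$.

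Write $x_j=q_1(jT)$. Assume inductively that $\|q(NT)\|=|x_N|>0$ and, for $j<N$,
\[
|x_{j+1}|\ge r|x_j|,\qquad\int_{jT}^{jT+S}|q_1|\le2B|x_j|,\qquad\sup_{[jT,(j+1)T]}\|q\|\le8Q|x_j|.
\]
Normalize $x_N=1$ and shift $NT$ to $0$. For $0\le t\le T$, concavity of $\varphi$ gives
\[
\varphi(t+\sigma)-\varphi(\sigma)\le2\ep\varphi(T)t/T\quad(\sigma\ge T/2),\qquad
\int_0^T\big(\varphi(t+\sigma)-\varphi(\sigma)\big)d\sigma\le t\varphi(T),
\]
and the increments decrease with $\sigma$. By \eqref{volt}, the inputs of earlier periods contribute to $q(t)-q(0)$ at most
\[
\frac{4\ep Q\,t/T+8Q\lambda t\varphi(T)}{r-1}\le\delta Q\frac tT.
\]
As long as $\|q\|\le8Q$, the current background input also contributes at most $\delta Qt/T$. With $\mathbf e_1$ the first coordinate vector,
\[
q(t)=q(0)-\mathbf e_1\int_0^{\min\{t,S\}}\varphi(t-s)q_1(s)\,ds+\zeta(t),\qquad\|\zeta(t)\|\le2\delta Qt/T.
\]
Iterating this equation on $[0,S]$ gives
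\[
|q_1(t)-E_\alpha(-t^\alpha)|\le2\delta QE_\alpha(S^\alpha)S/T\le\delta B/S.
\]
Hence $\|q\|\le1+(1+3\delta)Q<8Q$, so these estimates hold for the whole period, and $\int_0^S|q_1|\le2B$. Since $\varphi(T-S)\ge(1-\delta)\varphi(T)$,
\[
-q_1(T)\ge(1-4\delta)Q-1\ge r+2\delta Q,\qquad|q_i(T)|\le1+2\delta Q\quad(i\ne1).
\]
This closes the induction, and the solution is unbounded.

For fixed $\ep<1$, \eqref{par} holds with $\delta=1/12$, $r=61$ and $T$ large. For the second claim, fix $b>2$ and choose $S,\delta,r$ with $(1-6\delta)(1-e^{-S})b>1+r$. Put $T=b^{1/\ep}$. As $\ep\downarrow0$, $E_\alpha(-t^\alpha)\to e^{-t}$ uniformly on $[0,S]$ and $\varphi(T)\to b$. Thus \eqref{par} eventually holds, and $(1+2n/\lambda)^\ep\to b$.
\end{proof}

\section{Convergence Analysis}

The guarantees that match these examples are proved in three parts. The first bounds the total effect of the memory on an arbitrary graph and yields stability. The second uses that bound to obtain containment. The third treats acyclic graphs.

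\subsection{Stability on Arbitrary Graphs}

Let $y$ be a solution or a complete trajectory, and let \eqref{ode} hold on $[t_1-\Theta,t_1]$. Put $M=\sup_{t\le t_1}\|y(t)\|$ and $z(\tau)=y(t_1-\tau)$ for $\tau\ge0$. Let $X_\tau$, $0\le\tau\le\Theta$, be the Markov chain that starts at a given follower and jumps from $i$ to $j$ at rate $a_{ij}(t_1-\tau)$. The leaders are absorbing. In the rest of this subsection, $a_{ij}$ and $w$ are evaluated at the reversed time.

Put $Z_\tau=z_{X_\tau}(\tau)$. Since $\dot z=-Az-w$, the process $Z_\tau+\int_0^\tau w_{X_\sigma}d\sigma$ is a martingale. Hence
\begin{equation}\label{mart}
|y_{X_0}(t_1)-\Ex Z_\Theta|\le W:=\Ex\int_0^\Theta|w_{X_\tau}|\,d\tau.
\end{equation}

\begin{lem}\label{key}
There is a constant $C_0\ge1$ with the following property. If $\kappa\ge2$,
\[
\beta:=C_0\ep\kappa^\ell\log\kappa\le1/8,
\]
and $\mathbb P(X_\Theta\in\VF)\ge1/2$, then $W\le\beta M$.
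\end{lem}

\begin{proof}
Write $p_i(\tau)=\mathbb P(X_\tau=i)$ and $p_K=\sum_{i\in K}p_i$.

\emph{Step 1: shallow and deep followers.} Let $\mathcal S$ be the set of followers with $d_i\le\ell$, and let $\mathcal D$ be the set of the others. If $\mathcal D$ is nonempty, all distances $1,\dots,\ell$ occur, so
\begin{equation}\label{half}
|\mathcal D|\le m-\ell\le\ell+1.
\end{equation}
By \eqref{bar}, $\int_0^\Theta\sum_{i\in\VF}\eta^{d_i}p_i\,d\tau\le2$. Consequently,
\begin{equation}\label{occ}
\int_0^\Theta p_{\mathcal S}\,d\tau\le C\kappa^\ell,\qquad\Theta\le C\kappa^m.
\end{equation}
Partition the nodes into \emph{classes}: the strongly connected components of the subgraph on $\mathcal D$, and singletons for all other nodes. Let $N$ be the number of jumps that change the class. The chain cannot re-enter a class in $\mathcal D$ without passing through $\mathcal S$. By \eqref{occ}, the expected number of jumps from nodes of $\mathcal S$ is $O(\kappa^\ell)$. Therefore $\Ex N\le C\kappa^\ell$.

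\emph{Step 2: disagreement within a class.} Let $o_K=\max_{i,j\in K}|z_i-z_j|$. The claim is that
\begin{equation}\label{osc}
\Omega:=\sum_K\int_0^\Theta p_K(\tau)o_K(\tau)\,d\tau\le C\kappa^\ell(M+W).
\end{equation}
It suffices to consider $\Theta\ge2$ and one class $K\subset\mathcal D$. Let $(X',Z')$ be an independent copy of $(X,Z)$, and put $\Psi(\tau)=\Ex|Z_\tau-Z'_\tau|\in[0,2M]$.

Condition on $(X_\tau,X'_\tau)$. If both equal $i\in K$, then for every $j\in K$ the pair equals $(i,j)$ at time $\tau+1$ with probability at least $c\kappa^{1-|K|}$, by \eqref{path}. Some $j\in K$ has $|z_i-z_j|\ge o_K/2$ at that time. For all other pairs, use the martingale property and Jensen's inequality. Since $\sum_{i\in K}p_i^2\ge p_K^2/m$,
\[
\Psi(\tau+1)-\Psi(\tau)+2\Ex\int_\tau^{\tau+1}|w_{X_\sigma}|\,d\sigma\ge c\kappa^{1-|K|}p_K(\tau)^2o_K(\tau+1).
\]
Integration gives
\begin{equation}\label{gini}
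\int_0^{\Theta-1}p_K(\tau)^2o_K(\tau+1)\,d\tau\le C\kappa^{|K|-1}(M+W).
\end{equation}

A shortest path from any follower to $\VL$ meets $K\cup\mathcal S$ within $|\mathcal D|-|K|$ edges. (If $\ell=0$, the only follower lies in $K$.) The followers carry probability at least $1/2$ at all times, so \eqref{path} gives $p_K+p_{\mathcal S}\ge c\kappa^{|K|-|\mathcal D|}$ for $\tau\ge1$. Distinguishing the cases $p_K\le p_{\mathcal S}$ and $p_K>p_{\mathcal S}$ yields
\[
p_K\le p_{\mathcal S}+C\kappa^{|\mathcal D|-|K|}p_K^2.
\]
By \eqref{half}, \eqref{occ} and \eqref{gini},
\[
\int_1^{\Theta-1}p_K(\tau)o_K(\tau+1)\,d\tau\le C\kappa^\ell M+C\kappa^{|\mathcal D|-1}(M+W)\le C\kappa^\ell(M+W).
\]
Replacing $p_K(\tau)$ by $p_K(\tau+1)$ costs at most $2M\Ex N$, and the interval $[0,2]$ contributes at most $4M$. This proves \eqref{osc}.

\emph{Step 3: the term $f$.} Define
\[
J=\int_0^\Theta\sum_{i,j}p_ia_{ij}|z_j-z_i|\,d\tau,\qquad U=\int_0^\Theta\sum_ip_i|\dot z_i|\,d\tau.
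\]
Then $J\le\Omega/2+2M\Ex N$ and $U\le J+W$, so both are at most $C\kappa^\ell(M+W)$. The expected total variation of $Z$ is $J+U$. For $s>0$ put
\[
\Delta(s)=\Ex\int_0^\Theta|z_{X_\tau}(\tau)-z_{X_\tau}(\tau+s)|\,d\tau.
\]
If $\tau+s\le\Theta$ and the chain stays in one class $K$ during $[\tau,\tau+s]$, the integrand is at most $|Z_\tau-Z_{\tau+s}|+o_K(\tau+s)$. The remaining $\tau$ have measure at most $s(N+1)$. Hence
\[
\Delta(s)\le s(J+U)+\Omega+2Ms(\Ex N+1)\le C(1+s)\kappa^\ell(M+W).
\]
Use this bound for $s\le\kappa^m$, and $\Delta(s)\le2M\Theta$ for larger $s$. By Lemma \ref{ker}(a) and \eqref{occ}, the contribution of $f$ to $W$ is at most
\begin{equation}\label{fin}
\int_0^\infty\nu(s)\Delta(s)\,ds\le C\ep\kappa^\ell(\log\kappa)(M+W).
\end{equation}

\emph{Step 4: the term $A(q-y)$.} Put $\mu_j=p_j/2+\sum_ip_ia_{ij}$, so that $\sum_j\mu_j\le1$. This term contributes at most $\int_0^\infty g(s)\tilde\Delta(s)\,ds$, where
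\[
\tilde\Delta(s)=\int_0^\Theta\sum_j\mu_j(\tau)|z_j(\tau)-z_j(\tau+s)|\,d\tau.
\]
The forward equation gives $\dot p_j\ge\mu_j-p_j$, and thus $\int_{\max\{0,\sigma-s\}}^\sigma\mu_j\le e^sp_j(\sigma)$. Fubini's theorem for $\tau\le\Theta-s$ now yields $\tilde\Delta(s)\le e^sU+2Ms$. Also $\tilde\Delta(s)\le2M\Theta\min\{s,1\}$ by \eqref{basic}.

Use the first bound on $[\kappa^{-m},\kappa^m]$, where $g(s)e^s\le C\ep/s$ because $\ep\log\kappa\le1$. Use the second elsewhere, where the integral of $g(s)\min\{s,1\}$ is $O(\ep\kappa^{-m})$. The result is again bounded by the right side of \eqref{fin}. For $C_0$ large, $W\le\beta(M+W)/2$, which gives $W\le\beta M$.
\end{proof}

The proof also applies, with the same $\beta$, to the subnetwork of nodes reachable from a given follower. This subnetwork evolves on its own and has at most $m$ followers.

\begin{thm}\label{stable}
If $\kappa\ge2$ and $\beta\le1/8$, then $\kappa$ guarantees stability. Moreover, every complete trajectory satisfies
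\begin{equation}\label{near}
\|y\|\le2R,\qquad y_i\le\max_{l\in\VL}q_l+4\beta R,\qquad\text{where }R=\max_{l\in\VL}|q_l|.
\end{equation}
In particular, $\ks\ge c(\ep\Lambda)^{-1/\ell}$ for every graph with $m\ge2$ followers and small $\ep$.
\end{thm}

\begin{proof}
For a solution, run the chain from follower $i$ until $\mathbb P(X_\Theta\in\VF)=1/2$ or $\Theta=t_1$, whichever occurs first. By \eqref{mart} and Lemma \ref{key}, in either case
\[
|y_i(t_1)|\le\tfrac12M+\tfrac12\|q(0)\|+\beta M.
\]
Taking suprema over bounded time intervals gives $\|y\|\le2\|q(0)\|$.

For a complete trajectory, the probability $1/2$ is always reached, by \eqref{occ}. With $\bar M=\sup_t\|y(t)\|$ and $Y=\sup_{i,t}y_i(t)$, the same argument gives $Y\le Y/2+\max_lq_l/2+\beta\bar M$. Applying this also to $-y$ gives $\bar M\le R+2\beta\bar M$, and \eqref{near} follows. If the leaders agree, translate their state to $0$. Then every complete trajectory vanishes, and $q\to0$ by Lemma \ref{lim}.
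\end{proof}

\subsection{Containment}

A follower close to the boundary of the leaders' hull must have been close to it for a time of order $\log\kappa$. This reduces its memory term by a logarithmic factor, exactly as needed to match Theorem \ref{exit}.

\begin{thm}\label{contain}
Every graph with $m$ followers satisfies $\kc\ge c(\Lambda/\ep)^{1/m}$ for small $\ep$.
\end{thm}

\begin{proof}
Take $\kappa^m=c_1\Lambda/\ep$, with $c_1$ chosen below. For small $\ep$,
\begin{equation}\label{small}
\ep/\log\kappa\le2mc_1\kappa^{-m},\qquad\ep\le\beta\le\kappa^{-1/2}\le1/8,
\end{equation}
because $\ell\le m-1$. Solutions are bounded by Theorem \ref{stable}. By Lemma \ref{lim}, it suffices to show that $y\le0$ for each complete trajectory with nonpositive leaders.

For a node $k$, let $R_k$ be the maximum of $|q_l|$ over the leaders reachable from $k$, including $k$ itself if it is a leader. By \eqref{near} for the reachable subnetwork, its nodes satisfy $|y_j|\le2R_k$ and $y_j\le4\beta R_k$. Hence $x=4\beta R_k-y_k$ is nonnegative, and $\dot x\ge-x/2-8\ep R_k$ by \eqref{basic}. At any time $t$ with $y_k(t)\ge-\eta R_k$, it follows that
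\[
x(t-s)\le(x(t)+16\ep R_k)e^{s/2}\le C\kappa^{-1/2}R_ke^{s/2}.
\]
Thus $|y_k(t)-y_k(t-s)|\le CR_k\min\{1,s,\kappa^{-1/2}e^{s/2}\}$. Split the integral defining $f_k$ at $s=\frac12\log\kappa$, and apply Lemma \ref{ker}(b) to $q_k-y_k$. At such times,
\begin{equation}\label{logsave}
|f_k(t)|+|q_k(t)-y_k(t)|\le C\ep R_k/\log\kappa.
\end{equation}

Let $r_k\le m$ be the distance from $k$ to the nearest leader with $|q_l|=R_k$, and put $V_k=-\eta^{r_k}R_k\le0$. For leaders, $V_k=q_k$. For a follower, the next node $j$ on a shortest such path has $\eta V_j=V_k$. Therefore
\[
(AV)_k\le\eta V_j-\tfrac12V_k\le-\tfrac12\eta^mR_k.
\]
Suppose that $b=\max_k\sup_t(y_k-V_k)$ is positive, and let $k$ attain the maximum. Then $k$ is a follower and $R_k>0$. By \eqref{qf}, $q_j\le V_j+b$ for all $j$. Whenever $y_k>V_k+b-\delta$, where $0<\delta<b$, estimate \eqref{logsave} applies and gives
\[
\dot y_k\le\sum_ja_{kj}(V_j+b-y_k)+\frac{C\ep R_k}{\log\kappa}
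\le-\tfrac12\eta^mR_k+\frac\delta2+\frac{C\ep R_k}{\log\kappa}.
\]
By \eqref{small}, the right side is a negative constant when $c_1$ and then $\delta$ are small. Going backward from such a time, $y_k$ increases without bound, which is a contradiction. Hence $y\le V\le0$.
\end{proof}

\subsection{Acyclic Networks}

\begin{thm}\label{acyc}
If $\G$ is acyclic, then $\ks\ge c\,2^{1/\ep}$ for small $\ep$. Consequently, $\ks=2^{(1+o(1))/\ep}$ as $\ep\downarrow0$.
\end{thm}

\begin{proof}
Consider a follower $i$ whose neighbors satisfy $|q_j|\le R$. Then $\dot y_i=-a(t)(q_i-r(t))+f_i$, with $\eta\le a\le1/2$ and $|r|\le R$. Let $M$ be the supremum of $|y_i|$ up to a given time. As in \eqref{basic}, $|q_i-y_i|\le\ep(2M+R)$. Put $T=1/\eta$ and
\[
z(t)=y_i(t)-\int_0^T\big(h(s)-h(T)\big)y_i(t-s)\,ds,\qquad\theta=\int_0^Th(s)\,ds.
\]
Then $|z-y_i|\le\theta M$, and integration by parts gives
\[
\dot z=-a(q_i-r)+\int_T^\infty\nu(s)\big(y_i(t)-y_i(t-s)\big)\,ds.
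\]
The last integral is at most $2h(T)M\le C\ep aM$ in absolute value. Thus $\dot z=-a(z-\zeta)$ with $|\zeta|\le(\theta+C\ep)M+2R$. It follows that $|z|\le|y_i(0)|+(\theta+C\ep)M+2R$, and hence
\begin{equation}\label{two}
(1-2\theta-C\ep)M\le|y_i(0)|+2R.
\end{equation}
For a complete trajectory, the term $|y_i(0)|$ is absent because $a\ge\eta$. By Lemma \ref{ker}(a),
\[
\theta\le\hat h(1/T)+\frac1T\int_0^Tsh(s)\,ds\le1-(1+T)^{-\ep}+C\ep.
\]
The coefficient in \eqref{two} is therefore at least $2(1+T)^{-\ep}-1-C\ep$. It is positive if $1+T\le e^{-C}2^{1/\ep}$, which holds for $\kappa\le c\,2^{1/\ep}$.

Induction along an acyclic ordering now shows that all solutions are bounded, and that complete trajectories vanish when the leaders are at $0$. Lemma \ref{lim} gives stability. The matching upper bound is Theorem \ref{pulse}.
\end{proof}

\section{Conclusion}

For followers that start at rest on a fixed graph with paths to the leaders, order one is the largest order in $(0,2)$ at which arbitrary positive bounds on the weights ensure containment. Just above it, the worst-case critical ratio is determined up to constant factors for containment and up to logarithmic factors for stability. A single directed cycle lowers the stability threshold from exponential to polynomial in $1/(\alpha-1)$. It remains open to close the logarithmic gap and to find the stability exponent of each individual cyclic graph. Heterogeneous orders, nonzero initial velocities, and the global behavior of the particular influence law of \cite{Kan} above order one are also left for further study.

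\end{document}
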